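\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Strong BCQ Characterization of Metric Subregularity for Nonconvex Generalized Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, He and Wei showed that a subsmooth generalized equation on an Asplund space is metrically subregular exactly when the strong basic constraint qualification (strong BCQ) holds uniformly at nearby solutions. We give a short proof of this theorem and of the exact formula for the modulus. Necessity follows from the definition of a tangent vector and the Hahn--Banach theorem. Sufficiency follows from one application each of Ekeland's principle and the fuzzy sum rule. The method also gives a characterization valid in every Banach space.
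\end{abstract}

\section{Introduction}

Throughout, $F:X\rightrightarrows Y$ is a multifunction with closed graph between Banach spaces, $A\subset X$ is closed and $b\in Y$. We study the constrained generalized equation
\[
b\in F(x),\qquad x\in A, \tag{GEC}
\]
whose solution set $S:=A\cap F^{-1}(b)$ is closed. One calls (GEC) \emph{metrically subregular} at $a\in S$ if, for some $\tau,\delta>0$,
\begin{equation}\label{ms}
d(x,S)\le\tau\big(d(b,F(x))+d(x,A)\big)\qquad\forall x\in B(a,\delta).
\end{equation}

The strong BCQ is a dual counterpart of \eqref{ms}. Zheng and Ng introduced it for convex inequalities in 2004 \cite{ZN04} and extended it to convex generalized equations in 2007 \cite{ZN07}. In 2009 they replaced convexity by L-subsmoothness and obtained coderivative characterizations of calmness with exact moduli \cite{ZN09}. Subsmooth equations with a constraint set were then treated by He, Yang and Zhang \cite{HYZ} and by Huang, He and Wei \cite{HHW}. The latter paper culminates in the following result \cite[Theorem 4.4]{HHW}: if $X$ is Asplund and the data are subsmooth, then metric subregularity is equivalent to the strong BCQ in the sense of Fr\'echet, with one constant for all nearby solutions.

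In \cite{HHW}, necessity is proved by the method of \cite{ZN07}. One renorms $X\times Y$, derives a second error bound involving the distance to $\gph(F)$, and applies Clarke's subdifferential calculus to it. The same construction is used for limiting coderivatives in the recent work \cite{WTY25}. Sufficiency is derived from the approximate projection theorem of \cite{ZN08} and a characterization of subsmoothness by the distance function.

Our aim is to prove the theorem without these intermediate results. For necessity we evaluate \eqref{ms} along tangent directions and dualize the resulting inequality. Huang and Wei \cite[Theorem 3.1 and Proposition 4.1]{HW} took such a route for convex systems. It needs no convexity, because Clarke tangent vectors to $\gph(F)$ and to $A$ can always be realized with the same step sizes. For sufficiency we need no approximate projection: an arbitrary Ekeland point that is no farther from $x$ than $a$ will do.

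Section 3 contains the complete proof. Section 4 is supplementary. It applies the method in general Banach spaces, recovers \cite[Theorems 4.1 and 4.3]{HHW}, and shows that the Asplund assumption in the main theorem cannot be weakened.

\section{Preliminaries}

We write $B(a,\delta)$ for an open ball and $B_{X^*}$ for the closed unit ball of $X^*$, and we set $\inf\emptyset:=+\infty$. Let $C$ be a closed subset of a Banach space and $z\in C$. A vector $h$ belongs to the Clarke tangent cone $T_c(C,z)$ if, for all $z_n\to z$ in $C$ and all $t_n\downarrow0$, there are $h_n\to h$ with $z_n+t_nh_n\in C$. This cone is convex \cite[Section 2.4]{C}. The Clarke and Fr\'echet normal cones are
\begin{align*}
N_c(C,z)&:=\{x^*:\ \ip{x^*}{h}\le0\ \ \forall h\in T_c(C,z)\},\\
\hat N(C,z)&:=\{x^*:\ \ip{x^*}{s-z}\le o(\|s-z\|)\ \text{ as } s\to z \text{ in } C\}.
\end{align*}
The Clarke coderivative of $F$ is given by
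\[
D_c^*F(z,b)(y^*):=\{x^*:\ (x^*,-y^*)\in N_c(\gph(F),(z,b))\}.
\]

Besides the Hahn--Banach theorem, the main proof uses two textbook principles. The first is Ekeland's variational principle \cite{E}. The second is Fabian's fuzzy sum rule (\cite{F}, \cite[Theorem 2.33]{M}), stated at a minimum point of a convex function plus an indicator function.

\begin{lemma}\label{ekeland}
Let $C\subset X$ be closed, let $f:C\to[0,+\infty)$ be continuous, and let $a\in C$ and $\varepsilon>0$. Then there is $v\in C$ with $f(v)\le f(a)$ that minimizes $f+\varepsilon\|\cdot-v\|$ over $C$.
\end{lemma}

\begin{lemma}\label{fuzzy}
Let $X$ be Asplund, $C\subset X$ be closed and $g:X\to\mathbb R$ be convex and Lipschitz. If $v\in C$ minimizes $g$ over $C$, then there are $u_n\to v$ in $C$, $v_n\to v$ in $X$, $u_n^*\in\hat N(C,u_n)$ and convex subgradients $v_n^*\in\partial g(v_n)$ with $\|u_n^*+v_n^*\|\to0$.
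\end{lemma}

We turn to the assumptions on the data at a point $a\in S$. The set $A$ is \emph{subsmooth} at $a$ \cite{ADT} if each $\varepsilon>0$ admits $\delta>0$ such that
\begin{equation}\label{subA}
\ip{a^*}{c-u}\le\varepsilon\|c-u\|
\end{equation}
for all $c,u\in A\cap B(a,\delta)$ and $a^*\in N_c(A,u)\cap B_{X^*}$. (The usual definition also involves a normal at $c$. Taking that normal to be $0$ gives \eqref{subA}, and adding two instances of \eqref{subA} gives the converse.)

The multifunction $F$ is \emph{$\mathcal L$-subsmooth} at $(a,b)$ \cite{ZN09,HHW} if each $\varepsilon>0$ admits $\delta>0$ such that
\begin{equation}\label{subF}
\ip{x^*}{x-u}-\ip{y^*}{y-b}\le\varepsilon(\|x-u\|+\|y-b\|)
\end{equation}
for all $u\in F^{-1}(b)\cap B(a,\delta)$, all $(x^*,-y^*)\in N_c(\gph(F),(u,b))\cap(B_{X^*}\times B_{Y^*})$ and all $(x,y)\in\gph(F)$ with $\|x-a\|+\|y-b\|<\delta$. This is the property used in the proof of \cite[Theorem 4.3]{HHW}. The definition displayed in Section 2 of that paper has a misprint; see Remark \ref{misprint}.

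\section{Strong BCQ and metric subregularity of (GEC)}

In this section we prove the two implications in turn and then combine them. For $z\in S$, put
\begin{align*}
K(z)&:=D_c^*F(z,b)(B_{Y^*})+N_c(A,z)\cap B_{X^*},\\
T(z)&:=T_c(\gph(F),(z,b))\times T_c(A,z)\subset X\times Y\times X.
\end{align*}
Following \cite{HHW}, (GEC) has the \emph{strong BCQ in the sense of Fr\'echet} at $z$ with constant $\tau>0$ if
\begin{equation}\label{bcq}
\hat N(S,z)\cap B_{X^*}\subset\tau K(z).
\end{equation}
By definition, $x^*\in\tau K(z)$ means that there are $y^*\in Y^*$ and $a^*\in X^*$ with
\begin{equation}\label{mult}
\|y^*\|,\|a^*\|\le\tau,\quad (x^*-a^*,-y^*)\in N_c(\gph(F),(z,b)),\quad a^*\in N_c(A,z).
\end{equation}
The Hahn--Banach theorem gives a test for this.

\begin{lemma}\label{hb}
Let $z\in S$, $\tau>0$ and $x^*\in X^*$. Then $x^*\in\tau K(z)$ provided that
\begin{equation}\label{lin}
\ip{x^*}{h}\le\tau(\|k\|+\|h-w\|)\qquad\forall(h,k,w)\in T(z).
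\end{equation}
\end{lemma}

\begin{proof}
Let $p(h,k,w)$ be the seminorm on the right of \eqref{lin}. For $\xi\in X\times Y\times X$, set
\[
q(\xi):=\inf\{p(\xi+\eta)-\ip{x^*}{h}:\ \eta=(h,k,w)\in T(z)\}.
\]
By \eqref{lin}, $-p\le q\le p$, and $q$ is sublinear because $T(z)$ is a convex cone. Take a linear functional $\ell\le q$. Since $|\ell|\le p$, it vanishes at all points $(w,0,w)$, and so
\[
\ell(h,k,w)=\ip{y^*}{k}+\ip{a^*}{h-w}\quad\text{with}\quad\|y^*\|,\|a^*\|\le\tau.
\]
For $\eta=(h,k,w)\in T(z)$ we have $-\ell(\eta)\le q(-\eta)\le-\ip{x^*}{h}$, that is,
\[
\ip{x^*-a^*}{h}-\ip{y^*}{k}+\ip{a^*}{w}\le0.
\]
Taking first $w=0$ and then $(h,k)=(0,0)$ gives \eqref{mult}.
\end{proof}

The necessary condition requires neither subsmoothness nor the Asplund property.

\begin{proposition}\label{nec}
Let $a\in S$. Suppose that \eqref{ms} holds. Then \eqref{bcq} holds with the same $\tau$ at every $z\in S\cap B(a,\delta)$.
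\end{proposition}

\begin{proof}
Let $x^*\in\hat N(S,z)\cap B_{X^*}$, $(h,k,w)\in T(z)$ and $t_n\downarrow0$. Choose $(h_n,k_n,w_n)\to(h,k,w)$ with $b+t_nk_n\in F(z+t_nh_n)$ and $z+t_nw_n\in A$. For large $n$, inequality \eqref{ms} at the point $z+t_nh_n$ provides $e_n\in X$ such that
\[
z+t_ne_n\in S\quad\text{and}\quad\|h_n-e_n\|\le\tau(\|k_n\|+\|h_n-w_n\|)+\tfrac1n.
\]
The sequence $(e_n)$ is bounded and $x^*$ is a Fr\'echet normal, so $\limsup_n\ip{x^*}{e_n}\le0$. Passing to the upper limit in $\ip{x^*}{h_n}\le\ip{x^*}{e_n}+\|h_n-e_n\|$ gives \eqref{lin}, and Lemma \ref{hb} applies.
\end{proof}

Next we prove the converse, with an arbitrarily small loss in the constant.

\begin{proposition}\label{suf}
Let $X$ be Asplund, $a\in S$, $F$ be $\mathcal L$-subsmooth at $(a,b)$ and $A$ be subsmooth at $a$. Suppose that \eqref{bcq} holds with one constant $\tau$ at all $z\in S$ near $a$. Then (GEC) is metrically subregular at $a$ with every constant larger than $\tau$.
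\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,\frac14)$ and put
\[
\theta:=\frac{1-\varepsilon}{1+\varepsilon},\qquad \tau_\varepsilon:=\frac{\tau+\varepsilon}{\theta-2\varepsilon}>\tau.
\]
Choose $\delta>0$ so that \eqref{bcq} holds on $S\cap B(a,\delta)$, and so that \eqref{subA} and \eqref{subF} hold for normals whose components have norm at most $1+\tau$. For the latter, use the definitions with $\varepsilon/(1+\tau)$.

Let $(2+\frac1\tau)\|x-a\|<\delta$, $y\in F(x)$, $c\in A$ and $r:=\|y-b\|+\|x-c\|$. Since $\tau_\varepsilon\to\tau$ as $\varepsilon\downarrow0$, it is enough to show that $d(x,S)\le\tau_\varepsilon r$. This is clear if $\|x-a\|\le\tau r$, so we may assume that
\[
2\|x-a\|+r<\delta.
\]
In particular, $\|c-a\|<\delta$ and $\|x-a\|+\|y-b\|<\delta$.

Let $u\in S\cap B(a,\delta)$ and $u^*\in B_{X^*}\cap\tau K(u)$, with multipliers $y^*,a^*$ as in \eqref{mult}. By \eqref{subA} and \eqref{subF},
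\begin{align}
\ip{u^*}{x-u}
&=\big[\ip{u^*-a^*}{x-u}-\ip{y^*}{y-b}\big]+\ip{a^*}{c-u}\notag\\
&\qquad+\ip{y^*}{y-b}+\ip{a^*}{x-c}\notag\\
&\le\varepsilon(\|x-u\|+\|y-b\|)+\varepsilon\|c-u\|+\tau r\notag\\
&\le2\varepsilon\|x-u\|+(\tau+\varepsilon)r.\label{upper}
\end{align}

Lemma \ref{ekeland} gives $v\in S$ with $\|x-v\|\le\|x-a\|$ that minimizes
\[
g:=\|\cdot-x\|+\varepsilon\|\cdot-v\|
\]
over $S$. Note that $\|v-a\|\le2\|x-a\|<\delta$. Take the sequences of Lemma \ref{fuzzy} with $C=S$. As $g$ is $(1+\varepsilon)$-Lipschitz, $\limsup_n\|u_n^*\|\le1+\varepsilon$. For large $n$, the subgradient inequality, \eqref{bcq} and \eqref{upper} yield
\begin{align*}
g(v_n)-g(x)&\le\ip{v_n^*}{v_n-x}=\ip{u_n^*}{x-u_n}+o(1)\\
&\le\|u_n^*\|\big(2\varepsilon\|x-u_n\|+(\tau+\varepsilon)r\big)+o(1).
\end{align*}
The left side tends to $g(v)-g(x)=(1-\varepsilon)\|x-v\|$. Hence
\begin{equation}\label{final}
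\theta\|x-v\|\le2\varepsilon\|x-v\|+(\tau+\varepsilon)r,
\end{equation}
and therefore $d(x,S)\le\|x-v\|\le\tau_\varepsilon r$.
\end{proof}

Let $\tau(F,a,b;A)$ be the infimum of those $\tau>0$ for which \eqref{ms} holds with some $\delta$, and let $\gamma(F,z,b;A)$ be the infimum of those $\tau>0$ for which \eqref{bcq} holds. We now obtain \cite[Theorem 4.4]{HHW} together with the formula of \cite[Remark 4.2]{HHW}.

\begin{theorem}\label{main}
Let $X$ be Asplund, $Y$ be any Banach space, $a\in S$, $F$ be $\mathcal L$-subsmooth at $(a,b)$ and $A$ be subsmooth at $a$. The following statements are equivalent:

{\rm(i)} (GEC) is metrically subregular at $a$;

{\rm(ii)} for some $\tau,\delta>0$, the strong BCQ \eqref{bcq} holds at every $z\in S\cap B(a,\delta)$.

\noindent Moreover, with $z=a$ allowed in the upper limit,
\[
\tau(F,a,b;A)=\limsup_{z\to a,\ z\in S}\gamma(F,z,b;A).
\]
\end{theorem}

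\begin{proof}
Each $K(z)$ is convex and contains $0$, so \eqref{bcq} persists when $\tau$ increases. The upper limit is therefore the infimum of the constants $\tau$ admissible in (ii). It is at most $\tau(F,a,b;A)$ by Proposition \ref{nec}, and at least $\tau(F,a,b;A)$ by Proposition \ref{suf}. Statements (i) and (ii) say that the respective sides of the formula are finite.
\end{proof}

\begin{remark}
Following Ekeland's principle by a sum rule is a standard device, and it also underlies the approximate projection theorem of \cite{ZN08}. Proposition \ref{suf} needs less than that theorem provides. We never bound $\|x-v\|$ in terms of $d(x,S)$, split $\partial g$ into subdifferentials of norms, or construct a unit normal nearly aligned with $x-v$. The subgradient inequality for $g$, tested at $x$, replaces these steps.
\end{remark}

\section{Applications to (GEC) in general Banach spaces}

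In this section we drop the Asplund assumption by enlarging the left side of \eqref{bcq}. Write $d_S:=d(\cdot,S)$. Its Clarke derivative and subdifferential are
\begin{align*}
d_S^\circ(z;h)&:=\limsup_{x\to z,\ t\downarrow0}\frac{d_S(x+th)-d_S(x)}{t},\\
\partial_cd_S(z)&:=\{x^*:\ \ip{x^*}{h}\le d_S^\circ(z;h)\ \ \forall h\in X\}.
\end{align*}
We use three standard facts (\cite[Propositions 2.1.2, 2.1.5 and 2.4.2]{C}, \cite[Corollary 1.96]{M}). The number $d_S^\circ(z;h)$ is the maximum of $\ip{x^*}{h}$ over $x^*\in\partial_cd_S(z)$. The graph of $\partial_cd_S$ is closed. Finally,
\begin{equation}\label{between}
\hat N(S,z)\cap B_{X^*}\subset\partial_cd_S(z)\subset N_c(S,z)\cap B_{X^*}\qquad\forall z\in S.
\end{equation}
Consider the constraint qualification
\begin{equation}\label{dbcq}
\partial_cd_S(z)\subset\tau K(z).
\end{equation}
It characterizes metric subregularity, and the proof uses no sum rule.

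\begin{theorem}\label{banach}
Let $X$ and $Y$ be Banach spaces and $a\in S$.

{\rm(i)} If \eqref{ms} holds, then \eqref{dbcq} holds with the same $\tau$ at every $z\in S\cap B(a,\delta)$.

{\rm(ii)} Let $F$ be $\mathcal L$-subsmooth at $(a,b)$ and $A$ be subsmooth at $a$. If \eqref{dbcq} holds with one constant $\tau>0$ at all $z\in S$ near $a$, then $\tau(F,a,b;A)\le\tau$.
\end{theorem}

\begin{proof}
(i) Let $(h,k,w)\in T(z)$, and let $x_n\to z$ and $t_n\downarrow0$ realize $d_S^\circ(z;h)$. Pick $z_n\in S$ with $\|x_n-z_n\|\le d_S(x_n)+t_n^2$, so that $z_n\to z$. Choose $(h_n,k_n,w_n)\to(h,k,w)$ with $b+t_nk_n\in F(z_n+t_nh_n)$ and $z_n+t_nw_n\in A$. By \eqref{ms}, for large $n$,
\begin{align*}
d_S(x_n+t_nh)-d_S(x_n)&\le d_S(z_n+t_nh_n)+t_n\|h-h_n\|+t_n^2\\
&\le\tau t_n(\|k_n\|+\|h_n-w_n\|)+o(t_n).
\end{align*}
Thus every $x^*\in\partial_cd_S(z)$ satisfies \eqref{lin}, and Lemma \ref{hb} applies.

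(ii) Follow the proof of Proposition \ref{suf}, with \eqref{dbcq} in place of \eqref{bcq}, up to the choice of $v$ and $g$. Only \eqref{final} remains to be shown. For $t\in(0,1)$, $x_t:=v+t(x-v)$ and $s\in S$, we have
\[
t(1-\varepsilon)\|x-v\|=g(v)-g(x_t)\le g(s)-g(x_t)\le(1+\varepsilon)\|s-x_t\|.
\]
Hence $d_S(x_t)\ge t\theta\|x-v\|$, and so $d_S^\circ(v;x-v)\ge\theta\|x-v\|$. Consequently some $u^*\in\partial_cd_S(v)\subset B_{X^*}\cap\tau K(v)$ satisfies $\ip{u^*}{x-v}\ge\theta\|x-v\|$. Now \eqref{upper} with $u=v$ gives \eqref{final}.
\end{proof}

The lower bound in part (ii) is close to the tangential projection lemma quoted in \cite[Lemma 2.1]{WTY22}. Theorem \ref{banach} contains Theorems 4.3 and 4.1 of \cite{HHW}, which are the two parts of the next corollary.

\begin{corollary}
Let $a\in S$.

{\rm(i)} Let $F$ be $\mathcal L$-subsmooth at $(a,b)$ and $A$ be subsmooth at $a$. If $N_c(S,z)\cap B_{X^*}\subset\tau K(z)$ for all $z\in S$ near $a$, then $\tau(F,a,b;A)\le\tau$.

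{\rm(ii)} If $\dim X<\infty$ and \eqref{ms} holds, then $N(S,z)\cap B_{X^*}\subset\tau K(z)$ for all $z\in S\cap B(a,\delta)$. Here the Mordukhovich cone $N(S,z)$ consists of the limits of sequences $x_n^*\in\hat N(S,z_n)$ with $z_n\to z$ in $S$.
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{between} and Theorem \ref{banach}(ii). For (ii), let such a sequence converge to $x^*\in B_{X^*}$. By \eqref{between}, $x_n^*/\max\{1,\|x_n^*\|\}\in\partial_cd_S(z_n)$. Hence $x^*\in\partial_cd_S(z)$, and Theorem \ref{banach}(i) applies.
\end{proof}

The Asplund property entered Section 3 only through Lemma \ref{fuzzy}. The next proposition shows that every proof of Theorem \ref{main} must use some fact that characterizes Asplund spaces. Related characterizations, based on necessary conditions for subregularity, are given in \cite{WTY25}.

\begin{proposition}
Suppose that $X$ is not Asplund. Then the implication {\rm(ii)}$\Rightarrow${\rm(i)} of Theorem \ref{main} fails for some $\mathcal L$-subsmooth $F$, with $A=X$ and $Y=\mathbb R$.
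\end{proposition}

\begin{proof}
By a theorem of Fabian and Mordukhovich (\cite{FM}, \cite[Corollary 2.21]{M}), there is a nonempty closed set $S\ne X$ with $\hat N(S,z)=\{0\}$ for all $z\in S$. Let $a$ be a boundary point of $S$, $b:=0$ and $F(x):=\{d_S(x)^2\}$. The solution set is $S$, and \eqref{bcq} holds trivially. Since
\[
|d_S(x)^2-d_S(x')^2|\le(d_S(x)+d_S(x'))\|x-x'\|,
\]
we have $X\times\{0\}\subset T_c(\gph(F),(u,0))$ for $u\in S$. So $x^*=0$ in \eqref{subF}, and the left side of \eqref{subF} is at most $d_S(x)^2\le\|x-a\|\,\|x-u\|$. Thus $F$ is $\mathcal L$-subsmooth at $(a,0)$. However, \eqref{ms} reads $d_S(x)\le\tau d_S(x)^2$, which fails for $x\notin S$ close to $a$.
\end{proof}

\begin{remark}\label{misprint}
Read literally, the definition in \cite[Section 2]{HHW} gives \eqref{subF} with $x-a$ in place of $x-u$. This cannot be what is meant, since the theorem would then be false. Take $X=A=\mathbb R^2$, $Y=\mathbb R$, $a=0$ and $b=0$, and let $\gph(F)$ be the union of the three curves $(s,s^2,0)$, $(s,-s^2,0)$ and $(s,0,s^4)$, $s\in\mathbb R$. Then $N_c(\gph(F),(u,0))=N_c(S,u)\times\mathbb R$ for all $u\in S$, so \eqref{bcq} holds with every $\tau$. The literal condition holds because the three curves are smooth and have a common tangent at the origin. Yet at $x=(s,0)$ we have $d(x,S)\sim s^2$ and $d(0,F(x))=s^4$ as $s\to0$.
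\end{remark}

\begin{thebibliography}{99}

\bibitem{ADT} Aussel, D., Daniilidis, A., Thibault, L.: Subsmooth sets: functional characterizations and related concepts. Trans. Amer. Math. Soc. 357, 1275--1301 (2005)

\bibitem{C} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{E} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974)

\bibitem{F} Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. 30, 51--56 (1989)

\bibitem{FM} Fabian, M., Mordukhovich, B.S.: Nonsmooth characterizations of Asplund spaces and smooth variational principles. Set-Valued Anal. 6, 381--406 (1998)

\bibitem{HYZ} He, Q., Yang, J., Zhang, B.: Metric subregularity for subsmooth generalized constraint equations in Banach spaces. J. Appl. Math. 2012, Article ID 185249 (2012)

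\bibitem{HHW} Huang, L., He, Q., Wei, Z.: BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity. Set-Valued Var. Anal. 22, 747--762 (2014). Cited here in the version arXiv:1502.06317

\bibitem{HW} Huang, L., Wei, Z.: On metric subregularity for convex constraint systems by primal equivalent conditions. arXiv:1610.05671 (2016)

\bibitem{M} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)

\bibitem{WTY22} Wei, Z., Th\'era, M., Yao, J.-C.: Primal characterizations of error bounds for composite-convex inequalities. arXiv:2210.00307 (2022)

\bibitem{WTY25} Wei, Z., Th\'era, M., Yao, J.-C.: Metric subregularity of multifunctions and applications to characterizations of Asplund spaces. arXiv:2509.11004 (2025)

\bibitem{ZN04} Zheng, X.Y., Ng, K.F.: Metric regularity and constraint qualifications for convex inequalities on Banach spaces. SIAM J. Optim. 14, 757--772 (2004)

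\bibitem{ZN07} Zheng, X.Y., Ng, K.F.: Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces. SIAM J. Optim. 18, 437--460 (2007)

\bibitem{ZN08} Zheng, X.Y., Ng, K.F.: Linear regularity for a collection of subsmooth sets in Banach spaces. SIAM J. Optim. 19, 62--76 (2008)

\bibitem{ZN09} Zheng, X.Y., Ng, K.F.: Calmness for L-subsmooth multifunctions in Banach spaces. SIAM J. Optim. 19, 1648--1673 (2009)

\end{thebibliography}

\end{document}
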